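# THE COST OF CONSTRAINT SELECTION IN PSEUDOMONOTONE STOCHASTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective projection methods evaluate all $m$ constraints at every iteration in order to find the most violated one. We determine when this can be avoided. We consider a stochastic variational inequality on a compact convex domain, with Lipschitz convex constraints and no constraint qualification. The mapping is Lipschitz and pseudomonotone on the whole space, and its samples have bounded variance. The goal is a point whose constraint violation and strong gap are at most $\varepsilon$. If the number of samples must be polynomial in $m$, $1/\varepsilon$ and the dimension, then $m\varepsilon^{-2}$ evaluations of single constraints are sufficient and, in high dimension, necessary, up to logarithmic factors. If the number of samples may depend on the mapping, then $\widetilde O(m\varepsilon^{-2/3}+\varepsilon^{-11/3})$ evaluations suffice. For $m\ge\varepsilon^{-3}$ and high dimension, this matches, up to logarithmic factors, the cost of merely finding a nearly feasible point. These bounds count oracle calls, and the second method is not claimed to run in polynomial time.

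**Keywords.** Functional constraints; Oracle complexity; Pseudomonotone mapping; Selective projection; Stochastic variational inequality.

## 1. INTRODUCTION

Let $Y\subset\mathbb R^n$ be compact and convex, let $c_1,\dots,c_m$ be convex functions, and put $c=\max_i c_i$ and $X=\{x\in Y:c(x)\le0\}$. Let $F(x)=\mathbb E[f(x,\xi)]$ be a mapping that is known only through samples. The constrained stochastic variational inequality problem (SVIP) asks for $x^*\in X$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in X.\tag{1.1}$$
We call $x\in Y$ an *$(\varepsilon,\eta)$-solution* if
$$c(x)\le\varepsilon\quad\text{and}\quad \operatorname{gap}(x):=\max_{y\in X}\langle F(x),x-y\rangle\le\eta .$$

Iusem et al. [1] obtained complexity bounds for pseudomonotone SVIPs when projections onto $X$ are available. Fukushima [2] replaced such projections by projections onto half-spaces. He and Tian [3] built the half-space from the most violated of many constraints. Wang, Lin and Shi [4] brought this selective projection to pseudomonotone SVIPs. They pointed out that the selection is expensive for large $m$, and left open how to overcome this.

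Wang and Bertsekas [5] sampled one constraint per iteration, under strong monotonicity and a linear regularity condition whose constant can deteriorate with $m$. For monotone mappings and the weak gap, Boob et al. [6], Zhang et al. [7] and Alkousa et al. [8] gave methods for functional constraints. Where nonsmooth constraints are allowed, their guarantees amount to $O(m\varepsilon^{-2})$ evaluations. Wu et al. [9] reached $O(m\varepsilon^{-1/2})$ gradient evaluations for monotone mappings with smooth constraints and a Slater point. For minimizing the maximum of $m$ Lipschitz convex functions, Carmon et al. [10] showed that the optimal leading term is $m\varepsilon^{-2/3}$, and Asi et al. [11] obtained the total $\widetilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$. These accelerated methods add up inequalities that come from convexity or monotonicity. Pseudomonotonicity supplies only signs, and to our knowledge no comparable result has been published for it.

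We answer the question of [4] in terms of oracle complexity. We assume that $F$ is Lipschitz and pseudomonotone on $\mathbb R^n$, as in [4], and that on $Y$ the variance is bounded and the $c_i$ are Lipschitz. No constraint qualification is used. The answer depends on how the sample budget is chosen.

1. **Budget polynomial in $m$, $n$ and $1/\varepsilon$.** An $(\varepsilon,\varepsilon)$-solution can be found with $\widetilde O(m\varepsilon^{-2})$ constraint evaluations (Theorem 3.1). In high dimension, every method needs $\Omega(m\varepsilon^{-2}/\ln^2(1/\varepsilon))$ of them, for every $m$ (Theorem 4.2). Full selection at every step is therefore essentially optimal.
2. **Budget allowed to depend on $F$.** An $(\varepsilon,\eta)$-solution can be found with $\widetilde O(m\varepsilon^{-2/3}+\varepsilon^{-11/3})$ evaluations, a number independent of $F$ and $\eta$ (Theorem 3.2). In high dimension, $\Omega(m\varepsilon^{-2/3})$ are needed even for $F=0$ (Theorem 4.1). The sample size is polynomial if $F$ is monotone, or if $\min_Y\|F\|$ is at least inverse polynomial.

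Two new devices give the upper bounds. A halving lemma turns sets that contain a suitable point *for each* competitor into one point that works against *all* competitors. A counting argument builds such sets from few passes over the constraints, using only signs. We combine these with known tools: Polyak's switching principle [12], Clarkson's reweighting of constraints [13], regret bounds from sequential complexities [14, 15], and zonoid trimmed regions [16]. The lower bounds hide a chain among the constraints, as in [10].

Section 2 collects the tools. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bounds and gives a counterexample to the convergence theorem of [4]. Section 5 lists what remains open.

## 2. PRELIMINARIES

We write $\Pi_C$ for the projection onto a closed convex set $C$, $\mathbb B(x,r)$ for a closed ball, and $t_+=\max\{t,0\}$. Recall that
$$\|\Pi_C(x)-z\|^2\le\|x-z\|^2-\|x-\Pi_C(x)\|^2,\quad\forall z\in C.\tag{2.1}$$
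Tolerances lie in $(0,1]$, and $\beta$ denotes a failure probability. The symbol $\widetilde O$ hides powers of $\ln(2m/(\varepsilon\beta))$.

**Assumption 2.1.**

1. $Y$ is a known compact convex set of diameter at most $1$, and $X\ne\emptyset$.
2. Each $c_i:\mathbb R^n\to\mathbb R$ is convex, and its subgradients at points of $Y$ have norm at most $1$.
3. $F$ is $1$-Lipschitz and pseudomonotone on $\mathbb R^n$. The latter means that $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.
4. $\mathbb E\|f(x,\xi)-F(x)\|^2\le1$ for $x\in Y$.

This assumption holds throughout. Other known bounds reduce to it by scaling. It implies $c\le1$ on $Y$.

A *constraint evaluation* returns $c_i(x)$ and a subgradient, for one $i$ and one $x\in Y$. A *sample* returns $f(x,\xi)$ for one $x\in Y$. Other computation is not charged.

For $t\ge0$, define the *modulus of pseudomonotonicity* as the nondecreasing function
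$$\omega(t)=\max\Big\{t,\ \max\{\langle F(y),x-y\rangle:\ x,y\in Y,\ \langle F(x),x-y\rangle\le t\}\Big\}.$$

**Lemma 2.1.** *(i) $\omega(t)\to0$ as $t\to0$. If $F$ is monotone, then $\omega(t)=t$.*

*(ii) If $x,y\in Y$, $\|F(x)\|\ge\mu>0$, $t\ge0$ and $\langle F(x),x-y\rangle\le t$, then $\langle F(y),x-y\rangle\le(1+3/\mu)t$.*

*Proof.* (i) If $\omega(t)\not\to0$, compactness gives $x,y\in Y$ with $\langle F(x),x-y\rangle\le0<\langle F(y),x-y\rangle$. This contradicts pseudomonotonicity. The second claim is immediate.

(ii) Put $r=t/\|F(x)\|\le t/\mu$. If $r>1$, Lipschitz continuity gives $\langle F(y),x-y\rangle\le t+1\le t+r$. Otherwise let $y'=y+rF(x)/\|F(x)\|$. Then $\langle F(x),y'-x\rangle\ge0$, so $\langle F(y'),x-y'\rangle\le0$. Hence
$$\langle F(y),x-y\rangle\le\langle F(y'),y'-y\rangle+r\le r(\|F(x)\|+2)+r=t+3r.\qquad\square$$

The next lemma is a version of the mini-batch extragradient analysis in [1].

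**Lemma 2.2.** *Let $C\subset Y$ be a known nonempty compact convex set. With $O(\tau^{-4}\ln^2(2/\beta))$ samples, one can compute a pair $(x,u)$ such that $x$ minimizes $\langle u,\cdot\rangle$ on $C$ and, with probability at least $1-\beta$, $\|u-F(x)\|\le\tau$.*

*Proof.* Let $N=\lceil(54/\tau)^2\rceil$ and $x_1\in C$. For $k\le N$ set
$$y_k=\Pi_C(x_k-H_k/2),\qquad x_{k+1}=\Pi_C(x_k-H_k'/2),$$
where $H_k$ and $H'_k$ are means of $N$ fresh samples at $x_k$ and $y_k$. The point $y_k$ minimizes $\langle u_k,\cdot\rangle$ on $C$ for $u_k=H_k+2(y_k-x_k)$.

Let $\bar x$ solve the variational inequality on $C$. The two projection inequalities give the usual estimate
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_k-y_k\|^2+\tfrac14\|H_k-H_k'\|^2-\langle H'_k,y_k-\bar x\rangle .$$
The last inner product has nonnegative mean by pseudomonotonicity. Also $\frac14\mathbb E\|H_k-H_k'\|^2\le\frac12\mathbb E\|x_k-y_k\|^2+2/N$. Summing gives $\sum_k\mathbb E\|x_k-y_k\|^2\le6$. Since
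$$\|u_k-F(y_k)\|\le\|H_k-F(x_k)\|+3\|x_k-y_k\|,$$
a uniformly random $k$ satisfies $\mathbb E\|u_k-F(y_k)\|\le9/\sqrt N\le\tau/6$. So this error is at most $\tau/3$ with probability at least $1/2$.

Generate $\lceil\log_2(2/\beta)\rceil$ independent candidates $(y_k,u_k)$. The median of means estimates $F$ at a point within $\tau/3$, with failure probability $\beta'$, from $O(\tau^{-2}\ln(2/\beta'))$ samples [17]. Apply it at every candidate, with total failure probability $\beta/2$, and return the candidate with the least estimated error. $\square$

A *ridge loss* is a function $\ell(y)=\varphi(\langle g,y\rangle)$, where $\|g\|=1$ and $\varphi$ is $1$-Lipschitz. It need not be convex. The following bound comes from the theory in [14, 15].

**Lemma 2.3.** *There is an absolute constant $C_0$ with the following property. For each $T\ge2$, some deterministic rule chooses finitely supported probability measures $\pi_t$ on $Y$, depending only on $\ell_1,\dots,\ell_{t-1}$, such that for all ridge losses $\ell_1,\dots,\ell_T$ and all $z\in Y$,*
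$$\sum_{t=1}^T\mathbb E_{\pi_t}\ell_t\le\sum_{t=1}^T\ell_t(z)+C_0\sqrt{T\ln^3T}.$$

*Proof.* Replace $Y$ by a finite $1/T$-net, at an additive cost of $1$. By [14, Propositions 1 and 2], some rule has regret at most
$$2\sup\mathbb E\max_y\sum_t\sigma_t\ell_t(y).$$
Here the $\sigma_t$ are independent uniform signs, and the supremum is over ridge losses $\ell_t$ that depend on $\sigma_1,\dots,\sigma_{t-1}$. Let $g_t$ be the direction of $\ell_t$.

Fix $x_0\in Y$ and $k\ge1$. Given $y$, let $x_t=x_{t-1}+2^{-k}j_tg_t$, where $j_t$ is $2^k\langle g_t,y-x_{t-1}\rangle$ rounded toward zero. Then
$$|\ell_t(y)-\ell_t(x_t)|\le2^{-k},\qquad\|y-x_t\|^2\le\|y-x_{t-1}\|^2-4^{-k}j_t^2 .$$
Thus $\sum_t|j_t|\le4^k$. There are at most $(2T+1)^{4^k}$ such integer sequences, and each defines a predictable process $\ell_t(x_t)$. For $k=0$ use the single process $\ell_t(x_0)$, whose signed sum has mean zero.

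The approximations of $\ell_t(y)$ at levels $k$ and $k-1$ differ by at most $3\cdot2^{-k}$. Truncating all differences at this value gives at most $(2T+1)^{2\cdot4^k}$ bounded predictable processes. By the maximal inequality for sub-Gaussian variables, the expected maximum of their signed sums is at most $6\sqrt{T\ln(2T+1)}$. Sum this over $k\le\lceil\log_2T\rceil$. The remaining approximation error contributes at most $1$. $\square$

We call this rule the *learner*.

## 3. SELECTIVE PROJECTION ALGORITHMS WITH HALVING

Fix a precision $\tau\in(0,1]$. The algorithms work with shrunken copies of subsets of $Y$, for which we need some terminology.

A *frame* is a pair $\mathcal B=(B,s)$, where $B$ is nonempty, compact and convex, $0<s\le1$, and $B+sY\subset Y$. The *trivial frame* is $(\{0\},1)$. A pair $(v,u)\in Y\times\mathbb R^n$ is *admissible* for $\mathcal B$ if some minimizer $b$ of $\langle u,\cdot\rangle$ on $B$ satisfies
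$$\|u-F(b+sv)\|\le\tau.$$
We call $b+sv$ its *base point*.

To *solve on $C$ in $\mathcal B$* means to apply Lemma 2.2 to $B+sC$, write the resulting point as $b+sv$ with $b\in B$ and $v\in C$, and return $(v,u)$. Then $b$ and $v$ minimize $\langle u,\cdot\rangle$ on $B$ and $C$. The pair is admissible unless Lemma 2.2 fails.

For a nonempty compact convex $W\subset Y$, define the frame $\mathcal B*W=(B+\frac s2W,\frac s2)$. Suppose that $\mathcal B_1=(B,s)$ and $\mathcal B_{j+1}=\mathcal B_j*W_j$ for $j\le R$. To *assemble over $P$* means to solve on $P$ in $\mathcal B_{R+1}$, obtaining $(z_{R+1},u)$, to write the base point as
$$b+sz,\qquad z=\sum_{j=1}^R2^{-j}w_j+2^{-R}z_{R+1},\qquad b\in B,\ w_j\in W_j,\tag{3.1}$$
and to return $(z,u)$.

A *selection rule* has a level $\lambda\ge0$ and a convex function $h$. It answers a query $x\in Y$ with an affine function $a$. We use two rules.

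- **Full rule.** Here $\lambda=0$ and $h=c_+$. Evaluate all constraints at $x$, and return the linearization at $x$ of $(c_i)_+$ for an index $i$ maximizing $c_i(x)$.
- **Sampled rule.** Here $h=\sum_ip_i(c_i-\lambda)_+$ for a probability vector $p$. Draw $S$ independent indices from $p$, and return the mean of the corresponding linearizations of $(c_i-\lambda)_+$ at $x$.

The linearization of $(c_i-\lambda)_+$ is taken to be $0$ when $c_i(x)\le\lambda$.

---

**Algorithm 1** Selective projection with halving

**Initialization:** Take a frame $\mathcal B_1$, a nonempty compact convex $A\subset Y$, an accuracy $\alpha$, and a selection rule. Put
$$R=\lceil\log_2(2/\alpha)\rceil,\quad\delta=\alpha/(8R),\quad\Delta=4\delta,\quad\theta_j=(R+1-j)\Delta.$$
Set $\phi\equiv0$ and $j=1$.

**Step 1.** Set $E=\{z\in A:\phi(z)\le\theta_j\}$ and $V=\emptyset$. Choose any $x\in A$.

**Step 2.** If $E=\emptyset$, go to Step 4. Otherwise replace $x$ by $\Pi_E(x)$, and let $a$ be the answer of the selection rule at $x$. Replace $\phi$ by $\max\{\phi,a\}$ and $E$ by $E\cap\{a\le\theta_j\}$.

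**Step 3.** If $a(x)\le\theta_j+\delta$, solve on $A\cap\mathbb B(x,\delta)$ in $\mathcal B_j$ to get $(v,u)$, add $v$ to $V$, and replace $E$ by $E\cap\{z:\langle u,v-z\rangle\ge\tau\}$. In either case, return to Step 2.

**Step 4.** If $V=\emptyset$, return "empty". Otherwise set $W_j=\operatorname{conv}V$ and $\mathcal B_{j+1}=\mathcal B_j*W_j$. If $j<R$, increase $j$ and go to Step 1.

**Step 5.** Let $P=\{z\in A:\phi(z)\le0\}$. Return "empty" if $P=\emptyset$. Otherwise assemble over $P$.

---

**Remark 3.1.** Let $\hat c$ be the maximum of all linearizations of the $c_i$ obtained so far. Then $\hat c\le c$. Under either rule,
$$0\le\phi\le(\hat c-\lambda)_+ .\tag{3.2}$$
The functions $a$, $\phi$ and $h$ are $1$-Lipschitz on $Y$, and $h\le1$ there.

**Remark 3.2.** Algorithm 1 makes at most $K_0=R(1+\delta^{-2})$ selections. Indeed, after Step 3 the point $x$ is at distance at least $\delta$ from $E$: either $a(x)>\theta_j+\delta$, or the new half-space excludes $A\cap\mathbb B(x,\delta)$. Suppose that stage $j$ queries $x_1,\dots,x_k$. Applying (2.1) with $z=x_k$ gives $(k-1)\delta^2\le1$.

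**Remark 3.3.** We need the following property of a run. Whenever a query $x$ receives an answer with $a(x)\le\alpha$,
$$h(x)\le a(x)+\delta,\qquad a'(x)\le a(x)+2\delta\ \text{ for every later answer }a'.\tag{3.3}$$
This is automatic for the full rule. For the sampled rule take $S=\lceil32\alpha\delta^{-2}\ln(2K_0^2/\beta)\rceil$. Consider a query $x$ and the empirical version $\hat h$ of $h$ drawn at that query or at a later one. The summands lie in $[0,1]$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$ all such pairs satisfy
$$|\hat h(x)-h(x)|\le\delta\max\{1,h(x)/(2\alpha)\}.$$
On this event, $a(x)=\hat h(x)\le\alpha$ forces $h(x)\le2\alpha$, so all these deviations at $x$ are at most $\delta$. Each answer is a minorant of its own $\hat h$, and (3.3) follows.

A run is *successful* if (3.3) holds and every call of Lemma 2.2 attains precision $\tau$. The number of calls is deterministically bounded. A union bound therefore makes each run below successful with probability at least $1-\beta$, at a logarithmic cost.

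**Lemma 3.1.** *Let $(v,u)$ and $(z,u')$ be admissible for $(B,s)$, and let $t\ge0$. If $s\langle u,v-z\rangle\le t$, then $s\langle u',v-z\rangle\le2\omega(t+\tau)$.*

*Proof.* Let $x=b+sv$ and $x'=b'+sz$ be the base points. Since $\langle u,b-b'\rangle\le0$, we have $\langle F(x),x-x'\rangle\le t+\tau$. Hence
$$\langle u',x-x'\rangle\le\omega(t+\tau)+\tau\le2\omega(t+\tau).$$
It remains to use $\langle u',b-b'\rangle\ge0$. $\square$

A nonempty compact convex $W\subset Y$ is an *$e$-cover* of a set $D\subset Y$ in $(B,s)$ if
$$s\min_{w\in W}\langle u,w-z\rangle\le e\quad\text{for every admissible }(z,u)\text{ with }z\in D.$$
The point $w$ may depend on $z$. The next lemma removes this dependence.

**Lemma 3.2 (Halving).** *Let $A\subset Y$ be compact and convex, let $\phi:\mathbb R^n\to\mathbb R$ be convex, and let $\theta_j=(R+1-j)\Delta$ with $\Delta>0$. Let $\mathcal B_1=(B,s)$ and $\mathcal B_{j+1}=\mathcal B_j*W_j$. Suppose that, for each $j\le R$,*

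1. *$W_j\subset A$ is an $e$-cover of $\{z\in A:\phi(z)\le\theta_j\}$ in $\mathcal B_j$;*
2. *$\phi\le\theta_j+\Delta$ on $W_j$.*

*Let $(z,u)$ be successfully assembled over $P=\{y\in A:\phi(y)\le0\}\neq\emptyset$. Then $z\in A$, the pair $(z,u)$ is admissible for $\mathcal B_1$, and*
$$s\langle u,z-y\rangle\le2^Re,\quad\forall y\in P.$$
*Moreover, if $h$ is convex, $h\le1$ on $Y$, and $h\le\theta_j+\Delta$ on each $W_j$, then $h(z)\le R\Delta+2^{-R}$.*

*Proof.* In (3.1), the points $b$, $w_j$ and $z_{R+1}$ minimize $\langle u,\cdot\rangle$ on $B$, $W_j$ and $P$, respectively. Put $z_j=(w_j+z_{j+1})/2\in A$, so that $z_1=z$. Each pair $(z_j,u)$ is admissible for $\mathcal B_j$, with the same base point $b+sz$.

We have $\phi(z_{R+1})\le0=\theta_{R+1}$. Downward induction gives
$$\phi(z_j)\le\tfrac12(\theta_j+\Delta)+\tfrac12\theta_{j+1}=\theta_j.$$
Thus the cover property applies to $(z_j,u)$. The scale of $\mathcal B_j$ is $2^{1-j}s$, and $w_j-z_j=z_j-z_{j+1}$. Therefore
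$$s\langle u,z_j-z_{j+1}\rangle\le2^{j-1}e.$$
Sum over $j$, and add $s\langle u,z_{R+1}-y\rangle\le0$. For the last claim, the same induction gives $h(z_j)\le\theta_j+2^{-(R+1-j)}$. $\square$

**Lemma 3.3.** *Consider a successful run of Algorithm 1 in the frame $(B,s)$, with final function $\phi$, and let $P=\{y\in A:\phi(y)\le0\}$. If the answer is "empty", then $P=\emptyset$. Otherwise the output $(z,u)$ is admissible, $z\in A$, and*
$$h(z)\le\alpha,\qquad s\langle u,z-y\rangle\le\frac8\alpha\,\omega(2\tau),\quad\forall y\in P.$$

*Proof.* If some stage ends with $V=\emptyset$, then $\{y\in A:\phi(y)\le\theta_j\}$ is empty, and so is $P$. This proves the first claim. For the rest we check the hypotheses of Lemma 3.2.

Let $y\in A$ satisfy $\phi(y)\le\theta_j$. It belongs to $E$ at the start of stage $j$, and only Step 3 can remove it. Since $E$ becomes empty, $\langle u,v-y\rangle<\tau$ for some pair $(v,u)$ of that stage. By Lemma 3.1, $W_j$ is a $2\omega(2\tau)$-cover.

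Next consider a query $x$ for which Step 3 produces a point $v$. All earlier answers are at most $\theta_j$ at $x$, because $x$ was in $E$. The current answer is at most $\theta_j+\delta\le\alpha$ there. By (3.3), the final $\phi$ and $h$ are both at most $\theta_j+3\delta$ at $x$. They are therefore at most $\theta_j+\Delta$ at $v$, and on $W_j$ by convexity.

Now apply Lemma 3.2, using $R\Delta=\alpha/2$ and $2/\alpha\le2^R\le4/\alpha$. $\square$

**Theorem 3.1.** *Under Assumption 2.1, an $(\varepsilon,\eta)$-solution can be found with probability at least $1-\beta$ using $O(m\varepsilon^{-2}\ln^3(2/\varepsilon))$ constraint evaluations and $\widetilde O(\varepsilon^{-6}\eta^{-8})$ samples.*

*Proof.* Run Algorithm 1 with the trivial frame, $A=Y$, $\alpha=\varepsilon$, the full rule, and $\tau=\varepsilon\eta^2/209$. Stop early if Step 3 produces $\|u\|\le\eta/2$, and return its base point. The counts follow from Remark 3.2 and Lemma 2.2. Assume that the run is successful.

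A base point in stage $j$ is a convex combination of $v$ and points of $W_1,\dots,W_{j-1}$. By the proof of Lemma 3.3, its violation is at most $(R+1)\Delta\le\varepsilon$. At an early stop its gap is at most $\|u\|+\tau\le\eta$.

Suppose there is no early stop. Then $\|F\|\ge\eta/4$ at all base points of Step 3. These are the only points that serve as $x$ when Lemma 3.1 is applied. By Lemma 2.1(ii), we may replace $\omega(t)$ by $13t/\eta$ in Lemma 3.3. By (3.2), $X\subset P$. So the algorithm returns a point $z$ with $c(z)\le\varepsilon$ and
$$\operatorname{gap}(z)\le\frac{208\tau}{\varepsilon\eta}+\tau\le\eta.\qquad\square$$

We now build the covers with far fewer full passes. The points inspected may violate constraints by about $\gamma\approx\varepsilon^{1/3}$. Reweighting keeps the average violation of each constraint small. The learner ensures that, for every competitor, at least a quarter of the points have the right sign.

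---

**Algorithm 2** Selective projection with few full passes

**Initialization:** Put
$$R=\lceil\log_2(2/\varepsilon)\rceil,\quad\alpha=\frac{\varepsilon}{16R},\quad\Delta=8\alpha,\quad\theta_j=(R+1-j)\Delta,\quad\gamma=\alpha^{1/3}.$$
Let $T\ge2$ be the least integer such that
$$C_0\sqrt{T\ln^3T}\le\gamma T/4,\qquad T\ge6\gamma\alpha^{-1}\ln m.\tag{3.4}$$
Let $\mathcal B_1$ be the trivial frame. For each stage $j=1,\dots,R$, restart the learner, set $q_1=\dots=q_m=1$, perform Steps 1–4 for rounds $t=1,\dots,T$, and then perform Step 5.

**Step 1.** Obtain $\pi_t$ from the learner. Let $Z_t$ be the set of means of probability measures $\nu\le2\pi_t$. Put $A_t=\{y\in Y:\operatorname{dist}(y,Z_t)\le\gamma\}$.

**Step 2.** Run Algorithm 1, with its own internal parameters, on $A_t$ in the frame $\mathcal B_j$. Use accuracy $\alpha$ and the sampled rule with $\lambda=\theta_j$ and $p=q/\sum_iq_i$. Let $\phi_t$ be its final function, and put $P_t=\{y\in Y:\phi_t(y)\le0\}$. If the answer is "empty", set $U_t=P_t$ and go to Step 4. Otherwise call the output $(v_t,u_t)$.

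**Step 3.** Evaluate all constraints at $v_t$. If $c(v_t)>\theta_j+2\gamma$, let $a_t$ be the linearization of a most violated constraint, give the learner $\ell_t=(a_t-\theta_j)_+$, and end the round. Otherwise *accept* the round, multiply each $q_i$ by $1+(c_i(v_t)-\theta_j)_+/(2\gamma)$, and set
$$U_t=\Big\{y\in P_t:\langle u_t,y\rangle\le\min_{y'\in P_t\cap A_t}\langle u_t,y'\rangle-\tau\Big\}.$$

**Step 4.** Choose a unit vector $g$ and a number $d$ such that $\langle g,\cdot\rangle\le d$ on $U_t$ and $\langle g,\cdot\rangle\ge d+\gamma$ on $Z_t$. Give the learner
$$\ell_t(y)=\min\{\gamma,(\langle g,y\rangle-d)_+\}.$$

**Step 5.** Let $W_j$ be the set of convex combinations of the accepted $v_t$ with all weights at most $4/T$. Put $\mathcal B_{j+1}=\mathcal B_j*W_j$.

**Output:** After stage $R$, assemble over $\{y\in Y:\hat c(y)\le0\}$ and return the point $z$.

---

**Remark 3.4.** Step 4 is always possible. The compact convex set $U_t\subset Y$ is disjoint from $A_t$. Hence it is either empty or at distance greater than $\gamma$ from the polytope $Z_t$. All the $\ell_t$ are ridge losses.

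**Lemma 3.4.** *Consider a successful run of Algorithm 2, with final model $\hat c$. For every $j$:*

*(i) $W_j$ is an $e$-cover of $\{z\in Y:\hat c(z)\le\theta_j\}$ in $\mathcal B_j$, where $e=2\omega(9\omega(2\tau)/\alpha)$;*

*(ii) $c\le\theta_j+\Delta$ on $W_j$.*

*Proof.* (i) We first show that $\mathbb E_{\pi_t}\ell_t\ge\gamma/2$ in every round.

Suppose the round ends in Step 3. The point $v_t$ is within $\gamma$ of the mean of some $\nu\le2\pi_t$. Therefore
$$\gamma<\mathbb E_\nu(a_t-\theta_j)\le2\,\mathbb E_{\pi_t}\ell_t.$$

Suppose it ends in Step 4. The set $\{y:\langle g,y\rangle<d+\gamma\}$ has $\pi_t$-measure less than $1/2$. Otherwise the conditional mean of $\pi_t$ on this set would belong to $Z_t$, contrary to the choice of $g$ and $d$. Outside this set $\ell_t=\gamma$, so the bound holds again.

Now let $z\in Y$ satisfy $\hat c(z)\le\theta_j$. By (3.2), $z\in P_t$ for every round of the stage. Also $a_t(z)\le\theta_j$ whenever $a_t$ is defined. Thus $\ell_t(z)=0$ unless $t$ belongs to
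$$I=\{t:\ t\text{ is accepted and }z\notin U_t\},$$
and $\ell_t(z)\le\gamma$ for $t\in I$. Lemma 2.3 and (3.4) give
$$\gamma T/2\le\gamma|I|+\gamma T/4.$$
So $|I|\ge T/4$, and $w=|I|^{-1}\sum_{t\in I}v_t$ lies in $W_j$. Taking $z\in X$ shows in particular that $W_j\ne\emptyset$.

Let $s_j$ be the scale of $\mathcal B_j$. For $t\in I$ we have $z\in P_t\setminus U_t$, so Lemma 3.3 yields
$$s_j\langle u_t,v_t-z\rangle\le8\omega(2\tau)/\alpha+\tau .$$
If $(z,u)$ is admissible, Lemma 3.1 and the inequality $2\tau\le\omega(2\tau)/\alpha$ give $s_j\langle u,v_t-z\rangle\le e$. The vector $u$ is the same for all $t\in I$, so these inequalities can be averaged. This gives $s_j\langle u,w-z\rangle\le e$.

(ii) For accepted $t$, put $r_{it}=(c_i(v_t)-\theta_j)_+\in[0,2\gamma]$. Lemma 3.3 gives $\sum_ip_ir_{it}\le\alpha$ for the vector $p$ of that round. The total weight therefore grows by a factor of at most $\exp(\alpha/(2\gamma))$ per round. Since $1+x\ge2^x$ on $[0,1]$, the final weights satisfy
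$$2^{\sum_tr_{it}/(2\gamma)}\le q_i\le m\exp(T\alpha/(2\gamma)).$$
By (3.4),
$$\sum_tr_{it}\le\frac{2\gamma\ln m+T\alpha}{\ln2}\le2T\alpha .$$
Convexity now gives $c_i\le\theta_j+(4/T)\cdot2T\alpha=\theta_j+\Delta$ on $W_j$. $\square$

**Theorem 3.2.** *Under Assumption 2.1, for every $\tau\in(0,1]$, Algorithm 2 uses*
$$\widetilde O\big(m\varepsilon^{-2/3}+\varepsilon^{-11/3}\big)$$
*constraint evaluations and $\widetilde O(\varepsilon^{-8/3}\tau^{-4})$ samples. With probability at least $1-\beta$, its output satisfies*
$$c(z)\le\varepsilon,\qquad\operatorname{gap}(z)\le\frac9\varepsilon\,\omega\Big(\frac9\alpha\,\omega(2\tau)\Big).\tag{3.5}$$
*Thus, for each $F$ and each $\eta>0$, every sufficiently small $\tau$ yields an $(\varepsilon,\eta)$-solution. The bound on constraint evaluations does not depend on $F$, $\eta$ or $\tau$.*

*Proof.* By (3.4), $T=\widetilde O(\varepsilon^{-2/3})$. Each of the $RT$ rounds makes at most one full pass and one run of Algorithm 1. That run makes $\widetilde O(\varepsilon^{-2})$ calls of Lemma 2.2 and $\widetilde O(\varepsilon^{-2})$ selections. Each selection costs $S=\widetilde O(\varepsilon^{-1})$ evaluations. This proves the counts.

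On a successful run, Lemma 3.4 allows us to apply Lemma 3.2 with $A=Y$, $\phi=\hat c$ and $h=c$. It gives $c(z)\le R\Delta+2^{-R}\le\varepsilon$. Since $\hat c\le0$ on $X$ and $\|u-F(z)\|\le\tau$, it also gives $\operatorname{gap}(z)\le2^Re+\tau$. This implies (3.5). The right side of (3.5) tends to zero with $\tau$, by Lemma 2.1(i). $\square$

**Remark 3.5.** If $\omega(t)\le\kappa t$, then $\tau=\eta\varepsilon\alpha/(162\kappa^2)$ suffices, and the sample size is polynomial in $\kappa$, $1/\varepsilon$ and $1/\eta$. By Lemma 2.1, one can take $\kappa=1$ for monotone $F$, and $\kappa=1+3/\mu$ if $\|F\|\ge\mu$ on $Y$.

**Remark 3.6.** We do not have an efficient implementation of the learner, but it can be removed at a price. Take $\gamma=1$, $A_t=Y$ and $T=\lceil6\alpha^{-1}\ln(2m)\rceil$, and skip Step 4. Every round is then accepted and $U_t=\emptyset$, so $I=\{1,\dots,T\}$ in Lemma 3.4. The rest of the proof is unchanged. This variant attains (3.5) with $\widetilde O(m\varepsilon^{-1}+\varepsilon^{-4})$ evaluations and $\widetilde O(\varepsilon^{-3}\tau^{-4})$ samples, and all its subproblems are convex.

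## 4. LOWER BOUNDS AND AN EXAMPLE

For the lower bounds, $Y=\mathbb B(0,1/2)$, $m\ge1$, and $\varepsilon$ is below a small absolute constant. We consider arbitrary randomized methods that take at most $N\ge1$ samples, and we assume
$$n\ge C\varepsilon^{-2}\ln(mN/\varepsilon)\tag{4.1}$$
for a large absolute constant $C$. Put $\rho=40\varepsilon$.

Both bounds use the following random construction, modeled on [10]. Let $40\le K\le\rho^{-2}$. Take a uniformly random orthonormal system of at most $2K$ vectors, divided in a fixed way into groups $G_0,\dots,G_K$. Call $x$ *$k$-blind* if $|\langle g,x\rangle|\le\rho$ for all $g\in G_k\cup\dots\cup G_K$. Suppose that affine functions $\psi_1,\dots,\psi_K$ and a mapping $f_0$ satisfy:

- **(H1)** $\psi_j$ is determined by $G_0,\dots,G_j$, and for $j\ge2$ it is negative at all $(j-1)$-blind points.
- **(H2)** For $1\le k\le K$ and $k$-blind $x$, the value $f_0(x)$ is given by a fixed function of $x,G_0,\dots,G_{k-1}$.

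Draw $\iota_1,\dots,\iota_K$ independently and uniformly from $\{1,\dots,m\}$, and set
$$c_i=\max\big(\{0\}\cup\{\psi_j:\iota_j=i\}\big).$$
The oracle returns the subgradient of least norm.

**Lemma 4.1.** *Suppose samples are answered by $f_0$. A method that makes at most $mK/8$ constraint evaluations outputs a $K$-blind point with probability at least $0.9$.*

*Proof.* Fix the randomness of the method. We simulate its run with a counter $k$, starting at $1$. Samples are answered by the function in (H2). Constraint evaluations are answered as if $\psi_{k+1},\dots,\psi_K$ were absent. The counter increases after each evaluation with index $\iota_k$, and the simulation stops if it reaches $K+1$. By (H1) and (H2), a simulated answer is correct whenever the query is $k$-blind.

A query or output produced while the counter equals $k$ is determined by $G_0,\dots,G_{k-1}$ and the indices $\iota_j$. Given these, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $n-2K$. By concentration on the sphere, the probability that some query or the output is not $k$-blind for the current $k$ is at most
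$$4K(N+mK+1)\exp\big(-(n-2K)\rho^2/2\big)\le0.01 .$$

Condition next on all the vectors and on $\iota_1,\dots,\iota_{k-1}$. Until $\iota_k$ is hit, the sequence of indices tried at counter $k$ does not depend on $\iota_k$. So the conditional probability that the counter leaves $k$ within $\lfloor m/2\rfloor$ evaluations is at most $1/2$. By the Azuma–Hoeffding inequality, with probability at least $1-\exp(-K/8)\ge0.99$ this fails to happen for at least $K/4$ values of $k$. Reaching $K+1$ would then take more than $mK/8$ evaluations.

On both good events, the simulation is the true run and the output is $k$-blind for some $k\le K$. It is then also $K$-blind. $\square$

The first bound is essentially that of [10]. We include its feasibility version for completeness.

**Theorem 4.1.** *Under (4.1), a method that finds $x\in Y$ with $c(x)\le\varepsilon$, with probability at least $1/2$ on every instance of Assumption 2.1 with $f\equiv0$, needs $\Omega(m\varepsilon^{-2/3})$ constraint evaluations in the worst case.*

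*Proof.* Let $K=\lfloor(12\rho)^{-2/3}\rfloor$, $G_0=\emptyset$ and $G_j=\{\mathbf a_j\}$. Write $x_j=\langle\mathbf a_j,x\rangle/\rho$ and $x_0=6K$, and put
$$\psi_j(x)=\tfrac\rho2(x_{j-1}-x_j-3).$$
Then (H1) and (H2) hold with $f_0=0$, and $6K\rho\sum_j\mathbf a_j\in X$. If $c(x)\le\varepsilon$, then $x_{j-1}-x_j\le4$ for all $j$, so $x_K\ge2K>1$. Such a point is not $K$-blind, and Lemma 4.1 applies. $\square$

The second bound uses a pseudomonotone mapping whose samples almost always vanish at points that are too infeasible.

**Theorem 4.2.** *Under (4.1), a method that takes at most $N$ samples and finds an $(\varepsilon,\varepsilon)$-solution, with probability at least $1/2$ on every instance of Assumption 2.1, needs*
$$\Omega\big(m\varepsilon^{-2}/\ln^2(1/\varepsilon)\big)$$
*constraint evaluations in the worst case. This remains true if every $f(\cdot,\xi)$ is $1$-Lipschitz and the method may reuse $\xi$ at different points.*

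*Proof.* Let $K$ be the largest integer with $\rho\sqrt K(7+\ln K)\le1/10$. Then $K=\Theta(\varepsilon^{-2}/\ln^2(1/\varepsilon))$. Take
$$G_0=\{\mathbf a_1\},\qquad G_j=\{\mathbf b_j,\mathbf a_{j+1}\}\ \ (1\le j<K),\qquad G_K=\{\mathbf b_K\}.$$
Write $x_j=\langle\mathbf a_j,x\rangle/\rho$ and $x_j'=\langle\mathbf b_j,x\rangle/\rho$. Put $\psi_j(x)=\frac\rho2(x_j-x_j'-3)$. These functions are $1$-Lipschitz and satisfy (H1), and $0\in X$. Define
$$r_j(x)=\exp(7-x_j),\qquad p_j(x)=\min\Big\{r_j(x),\Big(1-\sum_{i<j}r_i(x)\Big)_+\Big\}.$$
Thus $p(x)\ne0$ distributes mass at most $1$ over the coordinates, in order, with capacities $r_j(x)$. Let
$$U(x)=\frac{\sum_jp_j(x)\mathbf a_j}{\|p(x)\|},\qquad\chi(x)=\min\Big\{1,\ \min_j\max\{0,\,7-x_j,\,x'_j-1\}\Big\},$$
and
$$f(x,\xi)=-\tfrac\rho5\,(\chi(x)+\xi)\,U(x),$$
where $\xi\in\{0,1\}$ equals $1$ with probability $1/(100N)$. The variance is less than $1$, and $F(x)$ is a strictly positive multiple of $-U(x)$.

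*Lipschitz continuity.* The vector $p$ is a continuous, piecewise smooth function of $(x_1,\dots,x_K)$. Consider one piece and a direction $d$. A coordinate filled to capacity has derivative $-p_id_i$. The partly filled coordinate $k$, if there is one, has derivative $\sum_{i<k}p_id_i$. All other derivatives vanish. So the derivative of $p$ has norm at most $2\|p\|\|d\|$, and $U$ is $2/\rho$-Lipschitz. Since $\chi$ is $1/\rho$-Lipschitz with values in $[0,1]$, each $f(\cdot,\xi)$ is $1$-Lipschitz.

*Pseudomonotonicity.* The vectors $\vartheta(x)=(p_j(x)/r_j(x))_j$ have the form $(1,\dots,1,t,0,\dots,0)$ with $t\in[0,1]$. They are therefore totally ordered coordinatewise. Put
$$\Phi_x(y)=\sum_j\vartheta_j(x)r_j(y).$$
This function is convex in $y$, and its gradient at $y=x$ is a positive multiple of $F(x)$. Also $\Phi_x(x)\le1$, with equality whenever $\vartheta(x)\ne(1,\dots,1)$.

Assume $\langle F(x),y-x\rangle\ge0$, so that $\Phi_x(y)\ge\Phi_x(x)$. We claim that $\Phi_y(x)\le\Phi_y(y)$.

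- If $\vartheta(y)=\vartheta(x)$, this is the inequality just obtained.
- If $\vartheta(y)\le\vartheta(x)$ and they differ, then $\Phi_y(y)=1\ge\Phi_x(x)\ge\Phi_y(x)$.
- If $\vartheta(y)\ge\vartheta(x)$ and they differ, then $\Phi_y(y)>\Phi_x(y)\ge\Phi_x(x)=1$, which is impossible.

By convexity of $\Phi_y$, the claim gives $\langle F(y),x-y\rangle\le0$.

*Property (H2) for $f_0=f(\cdot,0)$.* Let $x$ be $k$-blind. The terms with $j>k$ do not affect $\chi(x)$, and the $k$th term equals $(7-x_k)_+$. So $\chi(x)$ is determined by $x,G_0,\dots,G_{k-1}$. If $x_k\ge7$, then $f_0(x)=0$. Otherwise $r_k(x)>1$, so $p_j(x)=0$ for $j>k$, and $U(x)$ involves only $\mathbf a_1,\dots,\mathbf a_k$.

*No $K$-blind point is a solution.* Let $x$ be $K$-blind with $c(x)\le\varepsilon$. Then $x_j-x_j'\le4$ for all $j$. For each $j$, either $x_j\le6$ or $x'_j\ge2$, so $\chi(x)=1$. Moreover $x_K\le5$, so $\sum_jp_j(x)=1$ and $\|p(x)\|\ge K^{-1/2}$.

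From $p_j\le r_j$ we get $x_j\le7+\ln(1/p_j)$ whenever $p_j>0$. The entropy of $p$ is at most $\ln K$, and hence
$$\langle U(x),x\rangle\le\rho\sqrt K(7+\ln K)\le1/10 .$$
The point
$$y=\frac{\sum_jp_j(x)(\mathbf a_j+\mathbf b_j)}{2\sqrt2\,\|p(x)\|}$$
belongs to $X$ and satisfies $\langle U(x),y\rangle>0.35$. Therefore $\operatorname{gap}(x)\ge\rho/20=2\varepsilon$.

With probability at least $0.99$, all the sampled $\xi$ are zero. By Lemma 4.1, a method that makes at most $mK/8$ evaluations succeeds on this random instance with probability at most $0.11$. The same bound then holds for some fixed instance. $\square$

**Remark 4.1.** If $N$ is polynomial in $m$, $n$ and $1/\varepsilon$, then (4.1) holds for all large $n$. Theorem 3.1 is therefore optimal up to logarithmic factors among such methods. In the construction, $\|F\|\ge0.08\,\varepsilon/N$ everywhere. So for mappings with $\|F\|\ge\mu$, beating the bound of Theorem 4.2 in high dimension requires $\Omega(\varepsilon/\mu)$ samples. The polynomial dependence on $1/\mu$ in Remark 3.5 cannot be removed.

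**Example 4.1.** The algorithm of [4] could not serve as the starting point of our analysis, because [4, Theorem 3.1] does not hold as stated. In $\mathbb R^2$, take
$$f\equiv(0,1),\qquad c_1(x)=x_1-x_2,\qquad c_2(x)=-x_1-x_2 .$$
All assumptions of [4] hold, and the unique solution is $0$. With initial step size $2$, the adaptive rule never changes the step. From $(-1,-1)$, the method selects $c_2$ and projects $(-1,-3)$ to $(1,-1)$. It then selects $c_1$ and projects $(1,-3)$ back to $(-1,-1)$. The iterates cycle forever.

The gap in the proof is at inequality (3.12) of [4], which uses $\langle F(y),y-x^*\rangle\ge0$ at an infeasible point $y$. Lemma 3.2 avoids this step, since it never compares a point with a solution of (1.1).

## 5. CONCLUSION

Under Assumption 2.1 and in high dimension, the cost of constraint selection has two values, up to logarithmic factors. With a polynomial sample budget for the whole class, it is $m\varepsilon^{-2}$. With a budget adapted to the mapping, it is $m\varepsilon^{-2/3}$ for $m\ge\varepsilon^{-3}$, the same as the cost of feasibility.

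Three questions remain open. We do not know whether the exponent $2/3$ can be attained in polynomial time for pseudomonotone mappings; with convex subproblems alone we obtain the exponent $1$. We do not know whether the additive term $\varepsilon^{-11/3}$ can be lowered to $\varepsilon^{-2}$. Finally, our sample bounds are polynomials of high degree, and we have not determined the best trade-off between samples and constraint evaluations.
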